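# Limits of Layer-Oriented Converse Bounds for Deletion and Insertion Channels with Side Information on the Error Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morozov and Duman bound the code size for deletion and insertion channels by giving the receiver side information on the error positions and applying a layer-oriented converse bound. We ask how far this method can go with unlimited computation and any side information that depends only on these positions. First, we consider layers selected by the side information, which include all the layers they use. We give an exact formula for the best bound at every length. We prove that its limiting rate strictly exceeds the capacity of the binary deletion channel, and of Gallager's insertion channel, for every deletion or insertion probability $\delta\in(0,1)$. Second, we allow arbitrary layers in two regimes. As $\delta\to0$, we find the best rate up to $o(\delta)$ for these two channels and for the simple insertion channel. It exceeds the capacity by $(1+o(1))\,\delta\log_2\log_2(1/\delta)$. As $\delta\to1$, its ratio to the capacity of Gallager's channel tends to infinity.

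## I. Introduction

DNA storage systems read short strands that are corrupted by deletions and insertions. The relevant limit for such a channel $W$ is $\mathbf M(W,\varepsilon)$, the largest number of equiprobable messages that can be sent with frame error probability at most $\varepsilon$.

Morozov and Duman [1] bound this quantity by the *layer-oriented converse bound* (LO-CVB). It sums $\max_xW(y|x)$ over a *layer*, that is, a set of outputs whose probability does not depend on the input. To make the sum computable, they reveal the number of errors in each short block, as in the capacity bounds of [2]. They observe a large gap to achievability. They attribute part of it to the side information, and ask for upper bounds on sums of maximal embedding numbers, which would allow longer blocks.

The closest earlier bound is the maximum likelihood bound of Li [3]. It attains the capacity of the binary symmetric channel after conditioning on the number of flips. Thus, well-chosen side information can also tighten a bound of this type, and can even remove the whole gap. To find the limits of the method, one must optimize over all side information.

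Much more is known about the capacity $C(\delta)$. For the deletion channel, recent numerical bounds are given in [4] and [5], and the latter determine it to within $0.01$ bit. Its expansion for small $\delta$ is derived in [6], and those of the two insertion channels in [7]. To our knowledge, neither these works nor [1], [3] determine what the optimized LO-CVB can achieve.

We allow the side information to be any randomized function of the error positions. Throughout, $\varepsilon\in(0,1)$ is fixed, and rates are taken as the length tends to infinity at fixed $\delta$. The results are as follows.

1. For layers selected by the side information, we find the best bound exactly, and show that one bit of side information suffices (Propositions 1–3).
2. For the same layers, the best rate is strictly above $C(\delta)$ for every $\delta\in(0,1)$, for the deletion channel and for Gallager's channel (Proposition 4).
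3. For arbitrary layers and all three channels, the best rate as $\delta\to0$ is
$$1-h(\delta)-\kappa\delta+\delta\log_2\log_2(1/\delta)+o(\delta),$$
where $\kappa\in\{0,1\}$ is the number of input bits destroyed by one error (Proposition 7). The proof includes an explicit upper bound on the embedding sums of [1] (Proposition 6).
4. For arbitrary layers and Gallager's channel, the best rate is at least $(1-\delta)/6000$, whereas $C(\delta)\le(1-\delta)^2$ (Proposition 8).

Section II gives the definitions, and Section III derives the exact formula. Section IV proves the gap for every $\delta$. Section V treats arbitrary layers. Section VI contains examples and shows that input-dependent side information escapes these limits.

## II. Background

### A. Notation and Channel Models

Logarithms are binary, and $h$ is the binary entropy function. A channel with state has finite alphabets, a state $S\sim P_S$ of full support that is independent of the input, and transition probabilities $W(y|x,s)$.

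Denote by $W_N$ any of the following three channels with $N$ input bits. The state is the *error pattern* $S\in\{0,1\}^N$, with i.i.d. Bernoulli($\delta$) entries. If $S_i=0$, then $x_i$ is transmitted unchanged.

| Channel | Action when $S_i=1$ | $\sigma$ | $\kappa$ |
|---|---|---|---|
| Deletion | $x_i$ is removed | $-1$ | $1$ |
| Simple insertion | $x_i$ is followed by a fair bit | $+1$ | $0$ |
| Gallager | $x_i$ is replaced by two fair bits | $+1$ | $1$ |

A pattern of weight $|s|=k$ gives an output of length $N+\sigma k$. Let $\mathcal A(x,y)$ be the set of patterns that can turn $x$ into $y$. Then
$$W_N(y|x,s)=2^{-(\sigma+\kappa)|s|}\,\mathbf 1\{s\in\mathcal A(x,y)\}.\tag{1}$$
The size of $\mathcal A(x,y)$ is the embedding number. The sums tabulated in [1] are
$$E(m,k)=\sum_{y\in\{0,1\}^{m+\sigma k}}\max_{x\in\{0,1\}^m}|\mathcal A(x,y)|.$$
We write $H_m$ for the entropy of the Binomial($m,\delta$) law. It satisfies $H_m\le\log(m+1)$ and, by the Gaussian bound on discrete entropy [8],
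$$H_m\le\tfrac12\log\big(2\pi e\,(m\delta(1-\delta)+\tfrac1{12})\big).\tag{2}$$

### B. The Layer-Oriented Bound with Side Information

*Side information* is a finite-valued variable $G$ drawn from a kernel $\Gamma(g|s)$. It gives the channel
$$W_\Gamma(y,g|x)=\sum_sP_S(s)\Gamma(g|s)W(y|x,s).$$
For a set $\mathcal L$ of pairs $(y,g)$, put
$$\tau=\sum_{(y,g)\in\mathcal L}\max_xW_\Gamma(y,g|x),\qquad p=\min_xW_\Gamma(\mathcal L|x).$$
With $M$ messages, the probability of decoding correctly with an output in $\mathcal L$ is at most $\tau/M$. Hence, if $p>\varepsilon$,
$$\mathbf M(W,\varepsilon)\le\frac{\tau}{p-\varepsilon}.\tag{3}$$
This is the LO-CVB of [1]. The minimum in $p$ extends it to sets whose probability does depend on the input.

Let $\overline M_{\rm A}(W,\varepsilon)$ be the infimum of (3) over all $\Gamma$ and **all** sets $\mathcal L$. Let $\overline M_{\rm S}(W,\varepsilon)$ be the infimum over all $\Gamma$ and all layers **selected by the side information**, meaning $\mathcal L=\{(y,g):g\in\mathcal G_0\}$. Then
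$$\mathbf M\le\overline M_{\rm A}\le\overline M_{\rm S}.$$
The layers used in [1] are defined by the block output lengths. Thus every LO-CVB in [1], for any block length, is at least $\overline M_{\rm S}$.

### C. Known Facts on the Capacity

Let $C_m=\max I(X;Y)$ for $W_m$. By Dobrushin's theorem [9], $C=C(\delta)=\lim C_m/m$. Revealing the weight of each block, as in [2], gives
$$C_m-\log(m+1)\le mC\le C_m.\tag{4}$$
The strong converse for repeated uses of $W_m$ then shows that $\frac1N\log\mathbf M(W_N,\varepsilon)\to C$.

We also need $C>0$. Repeat each of $\lfloor m^{1/3}\rfloor$ bits $\lfloor m^{2/3}\rfloor$ times. With probability tending to one, all output positions are within $O(\sqrt{m\log m})$ of their means, and majority votes recover all the bits. Hence $C_m\ge(1-o(1))m^{1/3}$, and (4) gives $C>0$.

As $\delta\to0$, all three channels have $C=1-h(\delta)+O(\delta)$ [6], [7]. For the deletion channel, [6] gives
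$$C=1-h(\delta)-\delta+\delta\sum_{l\ge1}2^{-l-1}l\log l+o(\delta),\tag{5}$$
where the sum equals $1.2885\ldots$

## III. The Best Bound for Layers Selected by the Side Information

### A. The General Discrete Channel

For a stochastic kernel $V(x|y)$, define
$$K_V(s)=\sum_{x,y}V(x|y)W(y|x,s).$$

**Proposition 1.** *For every real $M>0$,*
$$M\le\overline M_{\rm S}(W,\varepsilon)\iff\max_V\mathbb E\min\{1,K_V(S)/M\}\ge1-\varepsilon.\tag{6}$$
*Restricting $G$ to one bit does not change $\overline M_{\rm S}$.*

*Proof.* Put $a(s)=\Gamma(\mathcal G_0|s)$, so that $p=\mathbb E\,a(S)$. Merging the symbols of $\mathcal G_0$ does not increase $\tau$. So we may take $G$ binary, and then
$$\tau=\sum_y\max_x\mathbb E[a(S)W(y|x,S)]=\max_V\mathbb E[a(S)K_V(S)].$$
Now $M\le\overline M_{\rm S}$ means that $\tau\ge M(p-\varepsilon)$ for every $a$ with values in $[0,1]$. Equivalently,
$$\min_a\max_V\mathbb E\big[1-a(S)+a(S)K_V(S)/M\big]\ge1-\varepsilon.$$
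The expression is affine in each of $a$ and $V$. Exchanging the minimum and the maximum, and minimizing over each $a(s)$, gives (6). ∎

For the deletion channel and a deterministic decoder $V$, the number $K_V(s)$ counts the inputs that are recovered under the pattern $s$. A code needs the same $M$ words to work for most patterns. Condition (6) lets the words change with the pattern, and this is the source of the loss.

### B. The Memoryless Channel

Define $R(W)=\max_V\mathbb E\log K_V(S)$.

**Proposition 2.** *For $n$ independent uses of $W$, one has $\frac1n\log\overline M_{\rm S}(W^n,\varepsilon)\to R(W)$. Moreover,*
$$R(W)=\max\big\{H(Y)+H(S|X,Y)-H(S)+\mathbb E\log W(Y|X,S)\big\},\tag{7}$$
*where the maximum is over all joint laws of $(X,S,Y)$ with $S\sim P_S$.*

*Proof.* Let $V^*$ be optimal and $K^*=K_{V^*}$. The uniform kernel has $K_V\equiv1$, so $K^*>0$. Differentiating at $V^*$ in the direction of any $V$ gives $\mathbb E[K_V/K^*]\le1$, as for log-optimal portfolios [8]. Maximizing over $V$, we get
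$$\sum_y\max_x\mathbb E\big[W(y|x,S)/K^*(S)\big]\le1.$$
The left side is multiplicative over independent channel uses. With $\Pi=\prod_iK^*(S_i)$, every kernel $V$ for $W^n$ therefore satisfies $\mathbb E[K_V/\Pi]\le1$. The product of copies of $V^*$ has $K_V=\Pi$. Hence
$$\Pr[\Pi\ge M]\le\max_V\mathbb E\min\{1,K_V/M\}\le\Pr[\Pi>M/n]+1/n.$$
The limit follows from (6) and the law of large numbers.

The expression in (7) equals
$$\mathbb E\log\frac{P(X|Y)\,W(Y|X,S)}{P(X,Y|S)}.$$
By Jensen's inequality given $S$, it is at most $\mathbb E\log K_V(S)$ for $V=P_{X|Y}$. Conversely, take $P(x,y|s)=V^*(x|y)W(y|x,s)/K^*(s)$. With $V^*$ in place of $P_{X|Y}$, the expectation equals $R(W)$. Using $P_{X|Y}$ can only increase it. ∎

If $X$ is independent of $S$ and $Y$ is the channel output, the expression in (7) equals $I(X;Y)$. If $Y$ is a function of $(X,S)$, then (7) becomes
$$R(W)=\max_{P_{X|S}}\{I(X;Y)-I(X;S)\}.$$
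This is the Gelfand–Pinsker expression [10] with the input as the auxiliary variable. It also appears in reversible information embedding [11].

### C. The Deletion and Insertion Channels

Write $R_m=R(W_m)$ and $R(\delta)=\inf_mR_m/m$.

**Proposition 3.** *For each of the three channels, $\frac1N\log\overline M_{\rm S}(W_N,\varepsilon)\to R(\delta)$. For every $m$,*
$$R_m-H_m\le mR(\delta)\le R_m.\tag{8}$$

*Proof.* Write $N=nm+r$ with $0\le r<m$. The block weights are admissible side information, so $\overline M_{\rm S}(W_N,\varepsilon)\le\overline M_{\rm S}(W_m^n\times W_r,\varepsilon)$. The factor $W_r$ changes $\Pi$ in the preceding proof by a bounded factor. Thus the upper limit is at most $R_m/m$.

For the lower limit, extend an optimal kernel $V^*$ for $W_m$ to length $N$ as follows. Guess the $n$ block weights independently from the binomial law, and cut $y$ accordingly. Apply $V^*$ to each piece, and choose the last $r$ input bits uniformly. If the cut is impossible, output anything. Counting only the correct guess gives
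$$K_V(s)\ge\prod_{j=1}^n\Pr\big[\mathrm{Bin}(m,\delta)=|s_{(j)}|\big]\,K^*(s_{(j)}),$$
where $s_{(j)}$ is the $j$th block of $s$. By (6) and the law of large numbers, the lower limit is at least $(R_m-H_m)/m$. Since $H_m=o(m)$, the claims follow. ∎

## IV. The Gap to Capacity for Every Noise Level

**Proposition 4.** *For the deletion channel and for Gallager's channel, $R(\delta)>C(\delta)$ for every $\delta\in(0,1)$.*

By (8), it suffices to find one $N$ with $R_N>NC+\log(N+1)$. We start from an optimal input and mark some windows whose output has no ones. In these windows we replace the input by zeros and redraw the pattern. This preserves $Y$ and the law of $S$, and we show that it increases $H(S|X,Y)$ in (7).

*Proof.* **Step 1: The input.** For a stationary input, let $I_T$ be the mutual information across $W_T$. The sequence $I_T$ is subadditive, so the information rate is $\inf_TI_T/T$. This rate is upper semicontinuous in the input law. It is also affine, since revealing the component of a two-component mixture changes $I_T$ by at most one bit. Independent optimal blocks with a random offset show that its supremum is $C$. The supremum is therefore attained at an extreme point, which is an ergodic process (compare [6, Lemma II.2]).

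Fix such a process $X$. Then $I_T\ge TC$ for all $T$, and its entropy rate $\bar H$ is at least $C>0$. Let $\xi$ be a segment of $X$ of length $T$, let $Y_\xi$ be its output, and let $P_T(\cdot|\cdot)$ be the posterior law of $\xi$ given $Y_\xi$. We claim that, with probability tending to one as $T\to\infty$,
$$P_T(\xi|Y_\xi)\ge2^{TC/4}\max\{P(\xi|X_-),P(\xi|X_+)\}.\tag{9}$$
Here $X_-$ and $X_+$ are finite stretches of $X$ immediately before and after $\xi$, and the convergence is uniform in their lengths.

Put $\imath=\log\big(P_T(\xi|Y_\xi)/P(\xi)\big)$. Feinstein's lemma and the strong converse give $\Pr[\imath>T(C+\zeta)]\to0$ for every $\zeta>0$. Also $\Pr[\imath>T+u]\le2^{-u}$, because $\imath\le-\log P(\xi)$. Since $\mathbb E\,\imath\ge TC$, it follows that $\imath/T\to C$ in probability.

Next, $I(\xi;X_\pm)\le H(\xi)-T\bar H=o(T)$. The negative part of an information density has mean at most one. By Markov's inequality, $P(\xi|X_\pm)\le2^{TC/4}P(\xi)$ with probability tending to one. This proves (9).

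**Step 2: Marked windows.** For an input bit $b$, let $f_b(z)$ be the expectation of $z^{\text{output length}}$ on the event that its output has no ones. Thus
$$f_0=f_1+(1-\delta)z,\qquad f_1=\begin{cases}\delta&\text{(deletion)},\\ \delta z^2/4&\text{(Gallager)}.\end{cases}$$
Both input symbols have positive probability. So $\mathbb E\log f_{X_1}(z)$ is negative at $z=1$ and tends to infinity with $z$. Fix $z>1$ at which it vanishes. Then $f_1<1<f_0$.

For a large integer $L$, set
$$\eta=\tfrac14(f_1/z^2)^L,\qquad n=\lceil L/\eta\rceil,\qquad N=nL.$$
Note that $\log N=O(L)$. From now on, $X$ denotes $X_1^N$, and $S$ and $Y$ are its pattern and output. Split the input into $n$ windows of length $L$, and let $Y_{(j)}$ be the output of window $j$. Define
$$\Lambda_j=\frac{z^{\,\text{length of }Y_{(j)}}\ \mathbf 1\{Y_{(j)}\text{ has no ones}\}}{\prod_{i\in\text{window }j}f_{X_i}}.$$
Then $\mathbb E[\Lambda_j|X]=1$ and $\eta\Lambda_j\le1/4$. Given $(X,S,Y)$, mark the windows independently, window $j$ with probability $\eta\Lambda_j$. The set $F$ of marked windows is independent of $X$, and it contains each window independently with probability $\eta$.

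Given $(X,F)$, the channel acts independently on different windows. In an unmarked window, the law of the pattern has density at most $1/(1-\eta)$ with respect to its original law. In a marked window, the pattern is the output of a memoryless Z-channel: $S_i=1$ surely if $X_i=1$, and with probability $f_1/f_0$ if $X_i=0$.

Let $U$ be obtained by passing the whole input through this Z-channel, and put
$$\alpha=1+\sigma\Pr[U_1=1],\qquad\beta=I(X_1;U_1|X_0,X_{-1},\dots).$$
Then $0<\alpha\le2$. Also $\beta>0$, because $\bar H>0$ and the two rows of the Z-channel differ. Neither constant depends on $L$. The output of a marked window has mean length $\alpha L$, so
$$\mathbb E[\log\Lambda_j\mid j\in F]=\alpha L\log z.\tag{10}$$

**Step 3: The gain.** Let $Z$ consist of $F$, the patterns $S_{F^c}$ in the unmarked windows, and the weight of the pattern in each marked window. Obtain $S'$ from $S$ by redrawing $S_F$ from its conditional law given $Z$, using fresh randomness. Obtain $X'$ from $X$ by writing zeros in the marked windows.

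Then $S'$ has the same law as $S$. Moreover, $S'\in\mathcal A(X',Y)$, since every pattern of weight $k$ can turn $0^L$ into $0^{L+\sigma k}$. Comparing the values of (7) for $(X',S',Y)$ and $(X,S,Y)$, and using (1), we get
$$R_N\ge NC+H(S'|X',Y)-H(S|X,Y).$$
The word $X'$ is a function of $(X,F)$. The variable $Z$ is a function of $(S,F)$, and also of $(S',F)$. Therefore
$$\begin{aligned}H(S'|X',Y)&\ge H(S'|X,Y,F)=H(Z|X,Y,F)+H(S_F|Z),\\ H(S|X,Y,F)&\le H(Z|X,Y,F)+H(S_F|Z,X).\end{aligned}$$
Consequently,
$$R_N-NC\ge I(S_F;X|Z)-I(S;F|X,Y).\tag{11}$$

We first bound the positive term. The chain rule over the windows gives $H(U_F|F)\ge\eta H(U)$, while $H(U_F|X,F)=\eta H(U|X)$. Also $H(U_i|U_1^{i-1})\ge H(U_i|X_{i-1},X_{i-2},\dots)$. Hence
$$I(S_F;X|F)\ge\eta I(U;X)\ge\eta N\beta.$$
The density bound for the unmarked windows gives
$$I(Z;X)\le n\log\frac1{1-\eta}+\eta n\log(L+1)\le\eta n\big(2+\log(L+1)\big).$$
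Thus
$$I(S_F;X|Z)\ge I(S_F;X|F)-I(Z;X)\ge\eta n\big(\beta L-2-\log(L+1)\big).\tag{12}$$

**Step 4: A test for marked windows.** Fix $\zeta>0$ so small that $\zeta(\log z+3)\le\beta/4$ and $(\alpha-\zeta)\log z>2\zeta$. Put
$$\ell=\lfloor(\alpha-\zeta)L\rfloor,\qquad\lambda=z^\ell2^{-2\zeta L}.$$
For all but $O(1)$ windows $j$, we construct an event $\mathcal B_j$, determined by $(X,Y)$, such that
$$\Pr[\mathcal B_j\mid j\in F]\to1,\qquad\Pr[\mathcal B_j]\le1/\lambda.\tag{13}$$
Both statements hold uniformly in $j$ as $L\to\infty$.

Choose an integer $c_1$ with $16\big(\tfrac{1+\delta}2\big)^{c_1}\le\tfrac12$. By Markov's inequality applied to $2^{-\text{output length}}$, any $c_1T$ input bits give fewer than $4T$ output bits with probability at most $2^{-T}$. Since $\log N=O(L)$, we can fix an integer $c_2$ such that $T=c_2L$ satisfies, for large $L$,
$$2^{1-T}+2(2N+1)^2\,2^{-TC/4}\le z^{-2L}.\tag{14}$$

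Let $t=jL$, and assume $c_1T\le t\le N-c_1T$. This excludes $O(1)$ windows. Put $\xi=X_{t+1}^{t+T}$, $X_-=X_1^t$ and $X_+=X_{t+T+1}^N$. Say that a word $y$ *matches* if it is a possible value of $Y_\xi$ and (9) holds with $y$ in place of $Y_\xi$. A matching word has length at most $2T$. Let $\mathcal B_j$ be the event that both of the following hold:

- (a) every interval $J\subseteq(t-c_1T,\,t+c_1T]$ has $\prod_{i\in J}f_{X_i}\le2^{\zeta L}$;
- (b) $Y$ contains $\ell$ consecutive zeros followed immediately by a matching word.

Conditioning on $j\in F$ changes neither the law of $X$ nor the channel outside window $j$. Since $T=O(L)$, the ergodic theorem shows that (a) holds with probability tending to one. With probability tending to one, window $j$ outputs at least $\ell$ zeros and no ones, and $Y_\xi$ matches by (9). This proves the first part of (13).

For the second part, we use a counting argument of the kind used for recurrence times [12]. Given $X_-$ and its output, the segment $\xi$ has law $P(\cdot|X_-)$. A fixed substring $y$ of that output therefore matches with probability at most
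$$\sum_\xi2^{-TC/4}P_T(\xi|y)=2^{-TC/4}.$$
The same holds for $X_+$. Each of the two outputs has at most $(2N+1)^2$ substrings. By (14), outside an event of probability $z^{-2L}$, none of these substrings matches, and the $c_1T$ input bits on each side of $t$ give at least $4T$ output bits.

In that case, every matching substring of $Y$ starts within $2T$ positions of the end of the output of $X_-$. Since $\ell\le2T$, the zeros in (b) lie in the output of the input positions $(t-c_1T,\,t+c_1T]$. Hence some interval $J$ in this range outputs at least $\ell-2$ zeros and no ones. For a given $J$ and an input satisfying (a), this has probability at most
$$z^{2-\ell}\prod_{i\in J}f_{X_i}\le z^{2-\ell}2^{\zeta L}.$$
So, for large $L$,
$$\Pr[\mathcal B_j]\le z^{-2L}+(2c_1T)^2z^{2-\ell}2^{\zeta L}\le1/\lambda.$$

**Step 5: The cost.** Put $r_j=1+\lambda\mathbf 1_{\mathcal B_j}$, and put $r_j=1$ for the excluded windows. Then $\eta r_j\le1/2$ and $\mathbb E\,r_j\le2$. Compare the law of $F$ given $(X,S,Y)$ with independent marks of probabilities $\eta r_j$, which depend only on $(X,Y)$. The binary divergence satisfies $d(a\|b)\le a\log(a/b)+2b$ for $b\le1/2$. Therefore
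$$I(S;F|X,Y)\le\sum_j\mathbb E\,d(\eta\Lambda_j\|\eta r_j)\le\eta\sum_j\Big(\mathbb E\big[\log(\Lambda_j/r_j)\,\big|\,j\in F\big]+4\Big).$$
By (10) and (13), the term of a window that is not excluded is at most
$$\alpha L\log z-(1-o(1))\log\lambda+4\le\zeta(\log z+3)L\le\beta L/4.$$
The terms of the excluded windows sum to $O(L)$. Together with (11) and (12), this gives, for large $L$,
$$R_N-NC\ge\eta n\beta L/2\ge\beta L^2/2>\log(N+1).$$
By (8), $R(\delta)>C$. ∎

## V. Bounds for Arbitrary Layers

In this section the set $\mathcal L$ may depend on the received bits. Define
$$\underline R(\delta)=\liminf_{N\to\infty}\frac1N\log\overline M_{\rm A}(W_N,\varepsilon).$$
Every limit point of this sequence lies between $\underline R(\delta)$ and $R(\delta)$.

### A. A General Lower Bound

Take a uniform input $X$, and put $\varrho(y,g)=\max_xW_\Gamma(y,g|x)/P(y,g)$.

**Proposition 5.** *Let $\psi\ge0$ be a random variable with $\mathbb E[\psi|Y,G]\le\varrho(Y,G)$. If $\Pr[\psi<\theta]\le\varepsilon$, then the right side of (3) is at least $\theta$ for every $\mathcal L$ with $p>\varepsilon$.*

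*Proof.* Since $\Pr[\mathcal L]\ge p$, we have $\tau=\mathbb E[\varrho\mathbf 1_{\mathcal L}]\ge\mathbb E[\psi\mathbf 1_{\mathcal L}]\ge\theta(p-\varepsilon)$. ∎

For each of the three channels, $Y$ is uniform on $\{0,1\}^{N+\sigma|S|}$ given $S$. Let $\mu_{k,g}$ be the law of $S$ given $|S|=k$ and $G=g$. By (1), for $y$ of length $N+\sigma k$,
$$\varrho(y,g)=2^{N-\kappa k}\max_x\mu_{k,g}\big(\mathcal A(x,y)\big).\tag{15}$$

### B. An Upper Bound on the Embedding Numbers

**Proposition 6.** *For each of the three channels, if a positive integer $L$ satisfies $2^L\ge m(8L)^{2k}$, then*
$$E(m,k)\le2^{m+\sigma k+1}L^k.$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Identify a pattern $s$ with its error positions $t_1<\dots<t_k$. Let $n_s(i)$ be the number of errors before position $i$. If $s\in\mathcal A(x,y)$ and $i\notin s$, then $x_i=y_{i+\sigma n_s(i)}$.

Let $\Delta(y)$ be the largest value of $t'_j-t_j$ over all $x$, all $s,s'\in\mathcal A(x,y)$ and all $j$. Then $\max_x|\mathcal A(x,y)|\le(\Delta(y)+1)^k$.

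Suppose that $t'_j-t_j\ge d\ge1$, and let $J$ be the set of the $d-1$ positions following $t_j$. For $i\in J$ we have $n_s(i)\ge j>n_{s'}(i)$. So each $i\in J\setminus(s\cup s')$ gives a nontrivial equation
$$y_{i+\sigma n_s(i)}=y_{i+\sigma n_{s'}(i)}.$$
There are at least $d-1-2k$ such equations. They are linearly independent, because the larger of the two indices increases strictly with $i$. The system is determined by $t_j$, $j$, $n_{s'}(t_j+1)$, $s\cap J$ and $s'\cap J$, which leaves at most $mk^2d^{2k}$ possibilities. For uniform $y$, we get
$$\Pr[\Delta\ge d]\le2mk^2(2d)^{2k}2^{-d}.$$

The hypothesis implies $L\ge9k$. So, for $d\ge L$, consecutive terms of the sequence $(2d)^{3k}2^{-d}$ have ratio at most $e^{1/3}/2<0.7$. Using $7k^2\le8^k$, we obtain
$$\mathbb E(\Delta+1)^k\le L^k+7mk^2(2L)^{3k}2^{-L}\le L^k\big(1+m(8L)^{2k}2^{-L}\big)\le2L^k.\qquad∎$$

For large $m$ and every $k\ge1$, an admissible choice is
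$$L=\lceil\log m+6k\log(k+\log m)\rceil.\tag{16}$$
For fixed $k$, the bound is then tight within a factor $2+o(1)$. Indeed, almost every $y$ has $k$ distinct runs of length $(1-o(1))\log m$, and one error can be placed anywhere in each of them.

### C. Small Deletion and Insertion Probabilities

**Proposition 7.** *For each of the three channels, as $\delta\to0$, both $\underline R(\delta)$ and $R(\delta)$ equal*
$$1-h(\delta)-\kappa\delta+\delta\log\log(1/\delta)+o(\delta).\tag{17}$$

*Proof.* **Upper bound.** Jensen's inequality given $|S|$, together with (1), yields
$$R_m\le\mathbb E\log\frac{2^{-(\sigma+\kappa)|S|}\,E(m,|S|)}{\binom m{|S|}}.\tag{18}$$
Here $\mathbb E\log\binom m{|S|}=mh(\delta)-H_m$. Fix $\lambda\ge2$, take $m=\lfloor\lambda/\delta\rfloor$, and let $\delta\to0$. Every moment of $|S|$ stays bounded. Proposition 6 and (16) therefore give
$$R_m\le m\big(1-h(\delta)-\kappa\delta+\delta\log\log(1/\delta)\big)+H_m+1+o(1).$$
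By (2) and (8), $R(\delta)$ exceeds the main terms of (17) by at most $\delta\cdot O(\log\lambda/\lambda)+o(\delta)$. Since $\lambda$ is arbitrary, the upper bound follows.

**Lower bound.** We place errors in long runs, as suggested in [1] for the embedding numbers. The choice must now work for every posterior law of the pattern.

Put $t=\log(1/\delta)$ and $\ell=\lfloor t-8\log t\rfloor$. Let $b$ be the largest multiple of $\ell$ not exceeding $\delta^{-1}t^{-3}$. Put $\pi_j=\delta^j(1-\delta)^{b-j}$ and
$$w_1=b\pi_1,\qquad w_j=\binom bj\pi_j\ell^j\quad(j\ne1),\qquad\Omega=\sum_{j=0}^bw_j.$$
For small $\delta$, we have $\Omega\le1+\sum_{j\ge2}(b\delta\ell)^j/j!\le1+(b\delta\ell)^2$. Hence
$$\tfrac1b\log\Omega\le2\delta/t,\qquad\exp(-b2^{-\ell}\ell^{-3})\le e^{-t^2/2}\le\delta^2.\tag{19}$$

Let $\mu$ be any law on patterns of length $N$ and weight $k$. Let $y$ be uniform of length $N+\sigma k$. We build $x$ in blocks of $b$ bits. For each block, we select a set of block patterns of equal weight, all of which can turn the input block into the next piece of $y$.

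Let $\nu$ be the law of the current block pattern under $\mu$, conditioned on the earlier selections. Choose a weight $j$ with $\nu(\text{weight }j)\ge w_j/\Omega$. Only then read the next $b+\sigma j$ bits of $y$, which are still uniform.

*Case $j\ne1$.* Select the most probable pattern of weight $j$. Its mass is at least $\pi_j\ell^j/\Omega$. A single pattern can produce any word of the corresponding length from a suitable input block.

*Case $j=1$.* Let $\nu_1$ be the conditional law of the error position. If it has an atom of mass at least $\ell/b$, select that atom. Otherwise, split the block into $b/\ell$ intervals of length $\ell$, each of mass less than $\ell^2/b$. Call an interval *heavy* if its mass is at least $(\ell-1)/b$. The heavy intervals have total mass at least $1/\ell$, so there are at least $b/\ell^3$ of them.

Call the interval $\{a+1,\dots,a+\ell\}$ *good* if the bits of the current piece of $y$ with indices $a+1,\dots,a+\ell+1$, as far as they exist, are equal. These events involve disjoint sets of differences of adjacent bits. So they are independent, and each has probability at least $2^{-\ell}$.

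If some heavy interval is good, obtain the input block by changing the length of that run by $-\sigma$. A single error anywhere in the interval can then produce the piece of $y$, and we select the whole interval. Otherwise, declare a *failure* and select the largest atom of $\nu_1$, whose mass is at least $1/b$. By (19), the conditional probability of a failure is at most $\delta^2$.

In every case, the selected set has $\nu$-mass at least $\pi_j(\ell-1)^j/\Omega$, except that a failure loses a further factor of at most $\ell$. In the last, incomplete block, select the most probable pattern. All selections have positive mass, so the pieces exhaust $y$.

The number of failures is stochastically dominated by $\mathrm{Bin}(N,\delta^2)$. Thus, with probability tending to one as $N\to\infty$, uniformly in $\mu$ and $k$,
$$\mu\big(\mathcal A(x,y)\big)\ge\delta^k(1-\delta)^{N-k}(\ell-1)^{k-b}\,\Omega^{-N/b}\,\ell^{-2\delta^2N}\,2^{-b}.$$
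Apply this to $\mu_{k,g}$ in (15), and recall that $|S|/N\to\delta$ in probability. Proposition 5 with $\psi=\varrho$, together with (19), gives
$$\underline R(\delta)\ge1-\kappa\delta-h(\delta)+\delta\log(\ell-1)-2\delta/t-2\delta^2\log\ell.$$
Since $\log(\ell-1)=\log t+o(1)$, the proof is complete. ∎

By Section II-C, the gap to capacity is $(1+o(1))\,\delta\log\log(1/\delta)$ for all three channels. For the deletion channel, (5) gives
$$\underline R(\delta)-C(\delta)=\delta\big(\log\log(1/\delta)-1.2885\ldots+o(1)\big).$$

### D. Gallager's Channel with Frequent Insertions

**Proposition 8.** *For Gallager's channel and every $\delta\in(0,1)$,*
$$\underline R(\delta)\ge\frac{1-\delta}{6000},\qquad\frac{\underline R(\delta)}{C(\delta)}\ge\frac1{6000\,(1-\delta)}.$$

*Proof.* For any kernel $V$, put
$$\psi=2^{N-|S|}\,V\big(\{x:S\in\mathcal A(x,Y)\}\,\big|\,Y\big).$$
By (15), $\mathbb E[\psi|Y,G]\le\varrho(Y,G)$ for every $\Gamma$.

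First consider one block of length $m=\lceil40000/(1-\delta)\rceil$. If $S_i=0$, then $x_i$ appears at output position $i+n_S(i)$. The offset $n_S(i)$ is independent of $S_i$, and its law $P_i$ is Binomial($i-1,\delta$). Define
$$v_i(y)=\tfrac12\sum_jP_i(j)(-1)^{y_{i+j}},$$
where the sum is over the positions that exist. Let $V$ choose the input bits independently, with $x_i=a$ having probability $\frac12(1+(-1)^av_i(y))$. Then
$$\psi=\prod_{i:S_i=0}(1+u_i),\qquad u_i=(-1)^{Y_{i+n_S(i)}}v_i(Y).$$

Put $\chi_i=\sum_jP_i(j)^2$. Since $Y$ is uniform given $S$,
$$\mathbb E[u_i|S_i=0]=\chi_i/2,\qquad\mathbb E[u_i^2|S_i=0]\le\chi_i/4.$$
By (2), $\chi_i\ge2^{-H_{i-1}}\ge1/827$ and $H_m\le\log827<9.7$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
$$\mathbb E\log\psi\ge\frac{40000}{827\cdot4\ln2}>17.4.$$
Extend $V$ to length $N$ by guessing the block weights, as in Proposition 3. The law of large numbers and Proposition 5 give $\underline R(\delta)\ge(17.4-9.7)/m\ge(1-\delta)/6000$.

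The ratio follows from an elementary estimate of the capacity. Pad $Y$ with fair bits to a word $\tilde Y$ of length $2N$, and reveal it bit by bit. Condition also on $X$, and on $S_i$ once the first output bit of $x_i$ has been revealed. Exactly $N$ positions carry the first output bit of an input bit, and these have conditional entropy $h(\delta/2)$. The other $N$ bits are fair. Hence $H(\tilde Y|X)\ge N+Nh(\delta/2)$. The word $Y$ is determined by $\tilde Y$ and its length, so
$$I(X;Y)\le N\big(1-h(\delta/2)\big)+\log(N+1).$$
Thus $C\le1-h(\delta/2)\le(1-\delta)^2$. ∎

## VI. Examples

### A. Side Information That Tightens the Bound

For the binary symmetric channel with crossover probability $\delta<1/2$, let $S$ be the flip indicator. Then $K_V(0)+K_V(1)=2$, and every such split is attainable. So $R(W)=1-h(\delta)$, in agreement with [3]. The bound with no side information and the full output set has the larger rate $1+\log(1-\delta)$.

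Side information finer than the block weights also helps for deletions. Take $m=3$, and index the single-deletion patterns by their position. Every kernel satisfies $K_V(2)\le4$ and $K_V(1)+K_V(3)\le6$. Extending a uniformly chosen run of $y$ attains the values $(3,4,3)$. Their geometric mean is $36^{1/3}\approx3.302$, whereas (18) uses $E(3,1)/3=10/3$. Propositions 4 and 7 show that such gains cannot close the gap.

### B. Side Information That Depends on the Input

The assumption on the side information cannot be dropped. Matthews [13] writes the minimax meta-converse of [14] as
$$\varepsilon\ge\max_{z\ge0}\Big\{\min_xp_x-\frac1M\sum_yz_y\Big\},\qquad p_x=\sum_y\min\{W(y|x),z_y\}.$$
Given $z$ with $p=\min_xp_x>0$, let one bit $G$ be drawn with
$$\Pr[G=1|x,y]=\frac p{p_x}\min\Big\{1,\frac{z_y}{W(y|x)}\Big\}.$$
Then $\{G=1\}$ is a layer of probability $p$, and $\tau\le\sum_yz_y$. So the LO-CVB with one input-dependent bit recovers the meta-converse. Applied to repeated uses of $W_m$, it has rate $C_m/m$, which tends to the capacity.

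## VII. Conclusions

We have determined the best layer-oriented bound when the layers are selected by side information on the error positions. For the deletion channel and Gallager's channel, its rate exceeds the capacity for every $\delta\in(0,1)$. Hence even exact embedding numbers at all lengths would not make it tight. With arbitrary layers, the loss is $(1+o(1))\,\delta\log\log(1/\delta)$ as $\delta\to0$ for all three channels, and an unbounded factor as $\delta\to1$ for Gallager's channel. We have not proved a gap at every $\delta$ for arbitrary layers, or for the simple insertion channel.
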